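# NECESSARY AND SUFFICIENT CONDITIONS FOR THE STABLE PROX-REGULARITY OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a multimapping with closed graph between Hilbert spaces. We characterize the property that the solution sets of $f(x)\in F(x)$ are locally prox-regular, with a common constant, for all $f$ that are $C^{1,1}$-close to a given right-hand side. The criterion is an inequality on the normals to the graph, or equivalently a midpoint inclusion. No qualification condition and no regularity of the graph is assumed. At a nonisolated solution the property forces metric regularity, and its version for affine perturbations yields a Robinson–Ursescu theorem without convexity. In finite dimensions, prox-regularity of the graph is also necessary for continuous equations at nonisolated solutions, and for semialgebraic multimappings at almost every right-hand side. For the subdifferential of a prox-regular and subdifferentially continuous function, the property is equivalent to strong metric regularity.

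**Mathematics Subject Classification.** 49J52, 49J53, 47J22, 90C31.

## 1. INTRODUCTION

### 1.1. Context of the paper

Uniformly prox-regular sets, known in finite dimensions as Federer's sets of positive reach [12], are the closed sets whose metric projection is single-valued and continuous on a tube of fixed width [25]. They form the usual nonconvex framework for Moreau's sweeping process [8, 9, 28]. In applications such a set is seldom explicit. It comes as the solution set

$$S(f):=\{x: f(x)\in F(x)\} \tag{1.1}$$

of a generalized equation, where $F:\mathcal H\rightrightarrows\mathcal H'$ is a multimapping between Hilbert spaces and $f$ is single-valued. Equations, inequalities, inverse images, intersections and variational inequalities all have this form.

From Federer's intersection theorem onwards, the main criteria for prox-regularity have combined regularity of the data with a qualification condition [1, 9, 12, 28, 30]. Some special configurations needing no qualification are treated in [26]. Adly, Nacry and Thibault [2] carried the general scheme over to generalized equations. For (1.1) with smooth $f$, their two main hypotheses are:

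- **(H1)** the graph of $F$ is prox-regular;
- **(H2)** a quantitative openness condition holds, from which they derive metric regularity.

They end their paper by raising the case where $F$ involves the subdifferential of a nonconvex function, for which (H1) usually fails.

Which conditions are actually needed? A single solution set sees only one slice of the graph, so its prox-regularity says almost nothing about $F$. However, graph prox-regularity and metric regularity both survive small smooth perturbations. They therefore give a common prox-regularity constant for all nearby equations, which is also what one needs when the constraints move or are known only approximately. We call this property *stable prox-regularity* (Definition 5.1), and our purpose is to characterize it.

The closest notion that we know of is scalar and convex. It concerns functions whose sublevel sets remain convex under small linear perturbations, studied by Phu and An [23] and by Barron, Goebel and Jensen [3]. Testing a regularity property on perturbations of rank one is familiar from the radius theorem of Dontchev, Lewis and Rockafellar [10].

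### 1.2. Contributions of the paper

We assume only that the graph of $F$ is closed. Sums $F_1+F_2$, as in [2], are thus covered whenever their graph is closed. Our main result, Theorem 5.3, states that $F$ is stably prox-regular at a point of its graph if and only if there are $\varepsilon,c,\mu>0$ such that

$$\langle v,x'-x\rangle+\langle a,y'-y\rangle\le\big(c\|v\|-\mu\|a\|\big)\|x'-x\|^2$$

for all nearby points $(x,y),(x',y')$ of the graph with $\|y'-y\|<\varepsilon\|x'-x\|$ and all proximal normals $(v,a)$ at $(x,y)$. For affine perturbations, the criterion is the same with the positive part of the right-hand side.

The key step is Theorem 4.1. For a family of equations that is open under affine perturbations, prox-regularity need only be tested on the normals produced by multipliers. This holds with no qualification condition and no loss in the constant.

The characterization has the following consequences.

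1. At a nonisolated solution, metric regularity is necessary, and so is (H1) along almost horizontal chords. Together they are sufficient (Theorem 6.3).
2. The Robinson–Ursescu theorem holds, in local form, for every $F$ that is stably prox-regular under affine perturbations (Theorem 6.1).
3. For finite systems of $C^2$ constraints in $\mathbb R^n$, there is an exact pointwise criterion, weaker than the Mangasarian–Fromovitz condition (Corollary 5.4).
4. In finite dimensions, the full local form of (H1) is necessary for continuous equations at nonisolated solutions (Theorem 7.1). For semialgebraic $F$ and almost every right-hand side, it is necessary even for the prox-regularity of the unperturbed solution set (Theorem 7.2).
5. For subdifferentials of prox-regular and subdifferentially continuous functions, the stable form of the question raised in [2] has a rigid answer: stable prox-regularity is strong metric regularity (Theorem 8.2).

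### 1.3. Organization of the paper

Section 2 gives an application to sweeping processes, and Section 3 collects the preliminaries. The multiplier test is proved in Section 4 and the characterization in Section 5. Sections 6 and 7 examine the necessity of metric regularity and of graph prox-regularity. Section 8 deals with subdifferentials.

## 2. APPLICATION TO NONSMOOTH DYNAMICS

The standard existence theory for sweeping processes has two hypotheses: the moving set is prox-regular, and it moves in a Lipschitz way. For stably prox-regular equations, the second one is automatic near a nonisolated solution.

**Proposition 2.1.** *Let $F:\mathcal H\rightrightarrows\mathcal H'$ have closed graph and be stably prox-regular at $(\bar x,\bar y)$, where $\bar x$ is not isolated in $F^{-1}(\bar y)$. Let $y:[0,1]\to\mathcal H'$ be Lipschitz with $y(0)=\bar y$, and put $C(t):=F^{-1}(y(t))$. Then, for $T>0$ small enough, the problem*

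$$-\dot x(t)\in N(C(t);x(t))\ \text{ a.e.},\qquad x(t)\in C(t),\qquad x(0)=\bar x$$

*has exactly one absolutely continuous solution on $[0,T]$, and this solution is Lipschitz.*

*Proof.* By Theorem 6.3, $F$ is metrically regular at $(\bar x,\bar y)$. Hence there are an open ball $V$ centered at $\bar x$ and $r,L,T>0$ such that, for $t,t'\in[0,T]$, the set $C(t)$ is $r$-prox-regular relative to $V$ and

$$d(x,C(t'))\le L|t'-t|\qquad\text{for all }x\in C(t)\cap V.$$

Reduce $T$ so that $B(\bar x,4LT)\subset V$ and $4LT\le r$. The rest is the usual catching-up argument (see [8, 9]).

By Lemma 3.1, successive projections onto the sets $C(iT/n)$ are well defined. Their affine interpolation $x_n$ is $L$-Lipschitz, and $-\dot x_n(t)\in N(C(t');x_n(t'))$, where $t'$ is the first node after $t$. If $\|\xi-\bar x\|\le 2LT$ and $d(\xi,C(t'))\le\eta$ with $\eta$ small, then (3.1) gives

$$\langle-\dot x_n(t),\xi-x_n(t)\rangle\le\frac L{2r}\|\xi-x_n(t)\|^2+O(\eta+1/n).$$

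Take $\xi=x_m(t)$, exchange $m$ and $n$, and add. By Gronwall's lemma, $(x_n)$ converges uniformly. Taking $\xi\in C(t)$ and applying Mazur's lemma to $(\dot x_n)$ shows that the limit is a solution. By (3.1) and Gronwall's lemma, any other solution agrees with it while it stays in $V$, hence on $[0,T]$. $\square$

## 3. NOTATION AND PRELIMINARIES

Throughout, $\mathcal H,\mathcal H'$ are real Hilbert spaces and $\mathcal H\times\mathcal H'$ carries the product Hilbert norm. We write $B(x,\rho)$ and $B[x,\rho]$ for open and closed balls, $\mathbb B$ for a closed unit ball, $\operatorname{Lip}$ for the least Lipschitz constant, and $t^+:=\max\{t,0\}$.

The *proximal normal cone* $N(S;x)$ consists of the vectors $w$ for which there is $\sigma\ge0$ with $\langle w,x'-x\rangle\le\sigma\|x'-x\|^2$ for all $x'\in S$ near $x$. In that case $x$ is the unique nearest point of $x+tw$ in $S$ for small $t>0$. The points that have a nearest point in a given nonempty closed set are dense [7].

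Let $V$ be open and $r\in\,]0,+\infty]$. A possibly empty set $S$ is *$r$-prox-regular relative to $V$* if $S\cap V$ is closed in $V$ and

$$\langle w,x'-x\rangle\le\frac{\|w\|}{2r}\|x'-x\|^2\qquad\text{for all }x,x'\in S\cap V,\ w\in N(S;x). \tag{3.1}$$

For $V=\mathcal H$ this is the usual $r$-prox-regularity [25]. The set is *prox-regular at* $\bar x$ if this holds for some $r$ and some neighborhood $V$ of $\bar x$. We recall a standard fact in the form that we need.

**Lemma 3.1.** *Let $S$ be $r$-prox-regular relative to $V$. Let $O$ be the set of points $z$ such that $d(z,S)<\rho$ and $B(z,\rho)\subset V$ for some $\rho\le r/2$. Then the metric projection $P_S$ is single-valued and $2$-Lipschitz on $O$. If $x,x'\in S\cap V$, $t\in[0,1]$ and $z=(1-t)x+tx'\in O$, then*

$$d(z,S)\le t(1-t)\|x'-x\|^2/r.$$

*Proof.* Let $u,u'$ be nearest points of $z,z'\in O$. Adding the inequalities (3.1) at $u$ and $u'$ gives $\|u-u'\|^2\le\langle z-z',u-u'\rangle+\frac12\|u-u'\|^2$. This yields uniqueness and the Lipschitz bound. Existence follows by density and completeness, since $O$ is open.

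For the last assertion put $u=P_S(z)$ and $d=\|z-u\|$. Apply (3.1) at $u$ to $x$ and to $x'$, and average with weights $1-t$ and $t$:

$$d^2\le\frac d{2r}\big(d^2+t(1-t)\|x'-x\|^2\big).$$

Since $d<r$, the estimate follows. $\square$

For $F:\mathcal H\rightrightarrows\mathcal H'$ we write $G:=\operatorname{gph}F$ and fix $\bar p=(\bar x,\bar y)\in G$. The multimapping is *metrically regular* at $\bar p$ if $d(x,F^{-1}(y))\le\gamma\, d(y,F(x))$ for some $\gamma$ and all $(x,y)$ near $\bar p$. The infimum of such $\gamma$ is denoted by $\operatorname{reg}F(\bar p)$. We use the coderivative criterion [19, Sect. 4.1]. Proximal normals suffice in it, because in Hilbert space every Fréchet normal is a norm limit of proximal normals at nearby points.

**Proposition 3.2.** *Let $G$ be closed near $\bar p$. Then $F$ is metrically regular at $\bar p$ if and only if, for some $\gamma$, one has $\|a\|\le\gamma\|v\|$ for all $p\in G$ near $\bar p$ and all $(v,a)\in N(G;p)$. The infimum of such $\gamma$ is $\operatorname{reg}F(\bar p)$.*

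## 4. PROX-REGULARITY OF SOLUTION SETS *via* MULTIPLIERS

For $f$ defined on an open set $V\subset\mathcal H$, the set $S(f)\subset V$ is given by (1.1). Without a qualification condition, its normals need not be expressible through normals to $G$. The next theorem shows that those which are not can be ignored.

**Theorem 4.1.** *Let $G$ be closed and $r\in\,]0,+\infty]$. Let $\mathcal P$ be a family of mappings $V\to\mathcal H'$ with locally Lipschitz derivatives. Assume that, for each $f\in\mathcal P$, one has $f+\ell\in\mathcal P$ for all continuous affine $\ell$ with $\|\ell(0)\|+\|D\ell\|$ small enough. The following are equivalent.*

(a) *For every $f\in\mathcal P$, the set $S(f)$ is $r$-prox-regular relative to $V$.*

(b) *For all $f\in\mathcal P$, $x,x'\in S(f)$ and $(v,a)\in N(G;(x,f(x)))$, the vector $w=v+Df(x)^*a$ satisfies*

$$\langle w,x'-x\rangle\le\frac{\|w\|}{2r}\|x'-x\|^2 .$$

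*Proof.* (a)$\Rightarrow$(b). For $\xi\in S(f)$ near $x$,

$$\langle w,\xi-x\rangle=\langle v,\xi-x\rangle+\langle a,f(\xi)-f(x)\rangle+O(\|\xi-x\|^2)\le O(\|\xi-x\|^2).$$

Hence $w\in N(S(f);x)$, and (3.1) applies.

(b)$\Rightarrow$(a). Fix $f\in\mathcal P$. The change of variables $(x,y)\mapsto(x,y-f(x))$ on $V\times\mathcal H'$ transforms a proximal normal $(v,a)$ into $(v+Df(x)^*a,a)$. We may therefore assume that $f=0$, that $G$ is closed in $V\times\mathcal H'$, and that (b) holds for all small affine mappings.

Put $S:=S(0)$, and let $x_0\in S$ and $0\ne w_0\in N(S;x_0)$. Rescale $w_0$ so that $\|w_0\|<r$, the point $z:=x_0+w_0$ has $x_0$ as its unique nearest point in $S$, and $B[z,2\|w_0\|]\subset V$. The set $G':=G\cap(B[z,2\|w_0\|]\times\mathcal H')$ is closed.

*Step 1: penalization.* For $j\ge1$ set

$$m_j:=\inf_{(x,y)\in G'}\big(\|x-z\|^2+2^j\|y\|^2\big).$$

This sequence is nondecreasing, with limit $m\le\|w_0\|^2$. Choose points $(z_j,b_j)$ with $\|z_j-z\|^2+2^j\|b_j\|^2\to0$ that have a nearest point $(x_j,y_j)$ in $G'$ for the Hilbert norm $(\|x\|^2+2^j\|y\|^2)^{1/2}$. Then $\|x_j-z\|^2+2^j\|y_j\|^2\to m$. Since also $\|x_j-z\|^2+2^{j-1}\|y_j\|^2\ge m_{j-1}$, we obtain

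$$2^j\|y_j\|^2\to0,\qquad\|x_j-z\|^2\to m. \tag{4.1}$$

For large $j$, the point $x_j$ is thus interior to the ball, and

$$(v_j,a_j):=\big(z_j-x_j,\ 2^j(b_j-y_j)\big)\in N(G;(x_j,y_j)).$$

*Step 2: an asymptotic inequality.* Let $(x'_j,y'_j)\in G$ with $(x'_j)$ bounded in $V$ and $2^j\|y'_j\|^2\to0$. Put $h_j:=x'_j-x_j$. We claim that

$$\limsup_{j\to\infty}\Big(\langle z-x_j,h_j\rangle-\frac{\sqrt m}{2r}\|h_j\|^2\Big)\le0. \tag{4.2}$$

This is clear along subsequences on which $h_j\to0$, so we may assume $\inf_j\|h_j\|>0$. The affine mappings

$$\ell_j(\xi):=y_j+\frac{\langle\xi-x_j,h_j\rangle}{\|h_j\|^2}(y'_j-y_j)$$

then tend to $0$, and $x_j,x'_j\in S(\ell_j)$. Moreover $(D\ell_j)^*a_j\to0$, because

$$\|a_j\|\,\|y'_j-y_j\|=\big(2^{j/2}\|b_j-y_j\|\big)\big(2^{j/2}\|y'_j-y_j\|\big)\to0 .$$

So (b) applies to $\ell_j$ with $w=z-x_j+o(1)$, which gives (4.2).

*Step 3: convergence.* Take any indices $i(j)\ge j$ and apply (4.2) to $(x'_j,y'_j)=(x_{i(j)},y_{i(j)})$. By (4.1), $2\langle z-x_j,h_j\rangle=\|h_j\|^2+o(1)$. Since $\sqrt m<r$, it follows that $h_j\to0$. Hence $(x_j)$ is a Cauchy sequence.

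Its limit lies in $S$ at distance $\sqrt m\le\|w_0\|$ from $z$. The limit is therefore $x_0$, and $\sqrt m=\|w_0\|$. For any $x'\in S$, (4.2) applied to the constant sequence $(x',0)$ now gives (3.1) for $x_0,x',w_0$. $\square$

**Remark 4.2.** Constant perturbations would not suffice. Let $F(x)=\{x^2(x-1)^2(1,x)\}\subset\mathbb R^2$ for $x\in\mathbb R$. The only fiber with two points is $S(0)=\{0,1\}$, and there all the vectors $w$ vanish. So (b) holds for all constant $f$ and all $r$, whereas (a) fails for $r>1/2$.

## 5. CHARACTERIZATION OF STABLE PROX-REGULARITY

From now on $G$ is closed near $\bar p$. All notions below are local, so we may intersect $G$ with a closed ball around $\bar p$ and treat it as closed.

**Definition 5.1.** A differentiable mapping $f:B(\bar x,\delta)\to\mathcal H'$ is *$\delta$-admissible* if

$$\|f(\bar x)-\bar y\|<\delta,\qquad\operatorname{Lip}f<\delta,\qquad\operatorname{Lip}Df<\delta .$$

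We say that $F$ is *stably prox-regular* at $\bar p$ if there is a real $r>0$ such that, for all small $\delta>0$ and all $\delta$-admissible $f$, the set $S(f)$ is $r$-prox-regular relative to $B(\bar x,\delta)$. If this is required only for affine $f$, we say that $F$ is *affinely stable* at $\bar p$.

For $p=(x,y)$ and $p'=(x',y')$ we write $(h,k):=p'-p$. The pair $(p,p')$ is called *$\varepsilon$-flat* if

$$p,p'\in G\cap B(\bar p,\varepsilon)\qquad\text{and}\qquad\|k\|<\varepsilon\|h\|.$$

For such a pair we put $e:=h/\|h\|$ and $s=s(\xi):=\langle e,\xi-x\rangle$.

**Lemma 5.2.** *Let $\delta\le1/2$ and $\varepsilon\le\min\{\delta/8,r/2\}$, and let $(p,p')$ be $\varepsilon$-flat.*

(a) *If $0\le q\le\delta/4$, $u\perp e$, $\|u\|\le\delta/4$ and $\|b\|\le1$, then*

$$f(\xi):=y+\frac s{\|h\|}k+\big(q\,s(\|h\|-s)-\langle u,\xi-x\rangle\big)b \tag{5.1}$$

*is $\delta$-admissible, and its graph contains $p$ and $p'$.*

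(b) *Let $f$ be any $\delta$-admissible mapping whose graph contains $p,p'$, with $S(f)$ $r$-prox-regular relative to $B(\bar x,\delta)$. Then there is a Lipschitz arc $\zeta:[0,1]\to S(f)$ from $x$ to $x'$ with*

$$\|\zeta(t)-x-th\|\le t(1-t)\|h\|^2/r .$$

*Along this arc, $s$ takes exactly the values in $[0,\|h\|]$.*

*Proof.* (a) On $B(\bar x,\delta)$ we have $\|h\|+2|s|\le4\varepsilon+2\delta\le5/4$. Hence $\|Df\|\le\frac\delta8+\frac{5\delta}{16}+\frac\delta4<\delta$. Also $\operatorname{Lip}Df\le\delta/2$ and $\|f(\bar x)-\bar y\|<2\varepsilon$.

(b) Apply Lemma 3.1 with $\rho=\varepsilon$ and set $\zeta(t)=P_{S(f)}(x+th)$. Since $\|h\|\le r$, the number $s(\zeta(t))/\|h\|$ differs from $t$ by at most $t(1-t)$, so it stays in $[0,1]$. By continuity it takes every value there. $\square$

We can now state the main result.

**Theorem 5.3.** *Let $F:\mathcal H\rightrightarrows\mathcal H'$ have a graph that is closed near $\bar p$.*

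(A) *$F$ is affinely stable at $\bar p$ if and only if there are $\varepsilon,c,\mu>0$ such that, for all $\varepsilon$-flat pairs $(p,p')$ and all $(v,a)\in N(G;p)$,*

$$\langle v,h\rangle+\langle a,k\rangle\le\big(c\|v\|-\mu\|a\|\big)^+\|h\|^2. \tag{5.2}$$

(B) *The following are equivalent.*

(i) *$F$ is stably prox-regular at $\bar p$.*

(ii) *There are $\varepsilon,c,\mu>0$ such that, for all $\varepsilon$-flat pairs $(p,p')$ and all $(v,a)\in N(G;p)$,*

$$\langle v,h\rangle+\langle a,k\rangle\le\big(c\|v\|-\mu\|a\|\big)\|h\|^2. \tag{5.3}$$

(iii) *There are $\varepsilon,c,\mu>0$ such that, for all $\varepsilon$-flat pairs $(p,p')$,*

$$\frac{y+y'}2+\mu\|h\|^2\,\mathbb B\ \subset\ F\Big(\frac{x+x'}2+c\|h\|^2\,\mathbb B\Big). \tag{5.4}$$

*Under (5.2), respectively (5.3), one can take $r=1/(2c)$.*

*Proof.* Write $\theta:=\langle v,h\rangle+\langle a,k\rangle$.

*Sufficiency of (5.2) and (5.3).* Let $\delta$ be small, with $(c+1)\delta\le\mu$, and let $f$ be $\delta$-admissible. Distinct points $x,x'\in S(f)$ give an $\varepsilon$-flat pair on the graph of $f$. Put $w=v+Df(x)^*a$, so that $\|v\|\le\|w\|+\delta\|a\|$.

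If $f$ is affine, then $\langle w,h\rangle=\theta$, and (5.2) gives $\langle w,h\rangle\le c\|w\|\|h\|^2$. In general $\langle w,h\rangle\le\theta+\delta\|a\|\|h\|^2$, and (5.3) gives the same bound. In both cases Theorem 4.1 applies with $r=1/(2c)$.

*Necessity of (5.2) and (5.3).* Fix $r$ and $\delta\le1/2$ as in Definition 5.1, and $\varepsilon$ as in Lemma 5.2. Use (5.1) with $b=a/\|a\|$, or $b=0$ if $a=0$. The vector $w=v+Df(x)^*a$ satisfies

$$\langle w,h\rangle=\theta':=\theta+q\|a\|\|h\|^2 .$$

Its component orthogonal to $e$ is $v_\perp-\|a\|u$, where $v_\perp$ is that of $v$. As in the proof of Theorem 4.1, $w\in N(S(f);x)$, so

$$\theta'\le\frac{\|h\|^2}{2r}\Big(\frac{|\theta'|}{\|h\|}+\big\|v_\perp-\|a\|u\big\|\Big).$$

Since $\|h\|\le r$, this implies $\theta'\le\big\|v_\perp-\|a\|u\big\|\,\|h\|^2/r$. Minimizing over $u$, we obtain

$$\theta+q\|a\|\|h\|^2\le\frac1r\Big(\|v\|-\frac\delta4\|a\|\Big)^+\|h\|^2. \tag{5.5}$$

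Under affine stability we may take $q=0$, which gives (5.2). Under (i) we may take $q=\delta/4$, which gives (5.3).

(i)$\Rightarrow$(iii). Use (5.1) with $u=0$, $q=\delta/4$ and any $b\in\mathbb B$. The arc of Lemma 5.2(b) contains a point $\xi$ with $s(\xi)=\|h\|/2$. The orthogonal projection of $\xi$ on the line through $x,x'$ is $(x+x')/2$. Hence

$$\Big\|\xi-\frac{x+x'}2\Big\|\le\frac{\|h\|^2}{4r},\qquad F(\xi)\ni f(\xi)=\frac{y+y'}2+\frac\delta{16}\|h\|^2b .$$

(iii)$\Rightarrow$(ii). Let $(p,p')$ be $\varepsilon'$-flat, let $(v,a)\in N(G;p)$, and take $b=a/\|a\|$ (or $b=0$ if $a=0$). Starting from $(h_0,k_0)=(h,k)$, we use (5.4) to construct points $p_j=p+2^{-j}(h_j,k_j)\in G$ with

$$\|h_{j+1}-h_j\|\le2^{1-j}c\|h_j\|^2,\qquad k_{j+1}=k_j+2^{1-j}\mu\|h_j\|^2b .$$

If $\varepsilon'$ is small enough in terms of $\varepsilon,c,\mu$, induction gives

$$\|h_j-h\|\le16c\|h\|^2\le\|h\|/2,\qquad k_j=k+\mu_j\|h\|^2b,\qquad 2\mu\le\mu_j\le16\mu\quad(j\ge1).$$

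These bounds keep $(p,p_j)$ $\varepsilon$-flat, so the construction continues indefinitely. As $(v,a)$ is a proximal normal, $\limsup_j(\langle v,h_j\rangle+\langle a,k_j\rangle)\le0$. Therefore $\theta\le(16c\|v\|-2\mu\|a\|)\|h\|^2$. $\square$

Inclusion (5.4) combines two known notions, restricted to flat pairs. The ball on the left occurs in the strong convexity of $F$ [17]. The ball on the right occurs in the paraconvexity of $F^{-1}$ [14].

For smooth constraints the criterion becomes a pointwise test. Its form recalls the strong second-order condition in Kojima's theory of stable stationary points [16].

**Corollary 5.4.** *Let $g:\mathbb R^n\to\mathbb R^m$ be $C^2$ with $g(\bar x)=0$, and let $F(x)=g(x)+\mathbb R^l_+\times\{0\}$. Then $F$ is stably prox-regular at $(\bar x,0)$ if and only if the following holds. For every $\lambda\in\mathbb R^l_+\times\mathbb R^{m-l}$ with $\lambda\ne0$ and $Dg(\bar x)^*\lambda=0$, the form $\sum_i\lambda_i\nabla^2g_i(\bar x)$ is positive definite on*

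$$\{e:\ \langle\nabla g_i(\bar x),e\rangle=0\text{ for all }i\in I(\lambda)\},\qquad I(\lambda):=\{i:\ i>l\text{ or }\lambda_i>0\}.$$

*Proof.* Put $z=y-g(x)$ and $z'=y'-g(x')$. The normals to $G$ at $p$ are the vectors $(Dg(x)^*\lambda,-\lambda)$ with $\lambda_i\ge0$ and $\lambda_iz_i=0$ for $i\le l$. For $\|\lambda\|=1$ and $x,x'\to\bar x$,

$$\theta=-\langle\lambda,z'\rangle-\tfrac12\langle\lambda,D^2g(\bar x)(h,h)\rangle+o(\|h\|^2),\qquad\langle\lambda,z'\rangle\ge0. \tag{5.6}$$

Assume (5.3), and let $\lambda$ and $e$ be unit vectors as in the statement. Take $x=\bar x$ and $x'=\bar x+te$. For $i\in I(\lambda)$ put $y_i=0$ and $y'_i=g_i(x')$. For the other indices let $y_i=y_i'$ be a small fixed positive number. For small $t>0$ this pair is flat, since $k=O(t^2)$. Then (5.3) and (5.6) give $\langle\lambda,D^2g(\bar x)(e,e)\rangle\ge2\mu$.

Conversely, suppose that for every $j$ inequality (5.3) fails with $\varepsilon=\mu=1/j$ and $c=j$. We obtain $1/j$-flat pairs and unit multipliers $\lambda^j$ with $\theta_j>(j\|v_j\|-1/j)\|h_j\|^2$. By (5.6), $v_j\to0$ and $\langle\lambda^j,z'_j\rangle=O(\|h_j\|^2)$. Along a subsequence, $\lambda^j\to\lambda$ and $h_j/\|h_j\|\to e$, with

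$$Dg(\bar x)^*\lambda=0,\qquad\langle\lambda,D^2g(\bar x)(e,e)\rangle\le0 .$$

For $i\in I(\lambda)$ and large $j$, the $i$-th component of $z_j$ vanishes and that of $z'_j$ is $O(\|h_j\|^2)$. Flatness then gives $g_i(x'_j)-g_i(x_j)=o(\|h_j\|)$, so $\langle\nabla g_i(\bar x),e\rangle=0$. Thus the stated condition fails. $\square$

The Mangasarian–Fromovitz condition says that no such $\lambda$ exists. It fails at the origin for the nonconvex system $x_1^2+x_2^2\le y_1$, $x_1-x_2^2\le y_2$, which is nevertheless stably prox-regular there.

## 6. METRIC REGULARITY *via* STABLE PROX-REGULARITY

The nonconvex Robinson–Ursescu theorems of [2, 31] start, in the prox-regular case, from an inclusion $B(\bar y,\beta)\subset F(B[\bar x,\alpha])$ in which $\beta$ must exceed a multiple of $\alpha^2$. Under affine stability any $\beta>0$ is enough, and one may take the closure of the image, as in the convex case.

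**Theorem 6.1.** *Let $F$ be affinely stable at $\bar p$. There is $\varepsilon>0$ such that, whenever $\alpha,\beta\in\,]0,\varepsilon/4]$ and*

$$B(\bar y,\beta)\subset\operatorname{cl}F(B(\bar x,\alpha)),$$

*one has $\operatorname{reg}F(\bar p)\le10\max\{1/\varepsilon,\alpha/\beta\}$. In particular, $F$ is metrically regular at $\bar p$ if and only if $\bar y\in\operatorname{int}\operatorname{cl}F(U)$ for every neighborhood $U$ of $\bar x$.*

*Proof.* Fix $r,\delta,\varepsilon$ as in the proof of (5.5), and put $\sigma:=\frac1{10}\min\{\varepsilon,\beta/\alpha\}$. By Proposition 3.2, it suffices to rule out a normal $(v,a)\in N(G;p)$ with

$$\|x-\bar x\|<\alpha,\qquad\|y-\bar y\|<\beta/4,\qquad\|a\|=1,\qquad\|v\|<\sigma .$$

Suppose that one exists, and consider the convex cone $K:=\{k:\langle a,k\rangle>\|k\|/2\}$. Let $p'=p+(h,k)\in G\cap B(\bar p,\varepsilon)$ with $k\in K$. If $(p,p')$ is $\varepsilon$-flat, then (5.5) with $q=0$ gives $\|k\|/2<\langle a,k\rangle\le\sigma\|h\|$. Hence every such $p'$ satisfies

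$$\frac{\|h\|}{\|k\|}\le\frac1\varepsilon\qquad\text{or}\qquad\frac{\|h\|}{\|k\|}>\frac1{2\sigma}\ge\frac5\varepsilon . \tag{6.1}$$

Call $p'$ *steep* in the first case.

Put $t_j=2^{-j-1}\beta$ for $j\ge0$. By assumption there are points $p_j=p+(h_j,k_j)\in G$ with $x+h_j\in B(\bar x,\alpha)$ and $\|k_j-t_ja\|\le t_j/20$. They lie in $B(\bar p,\varepsilon)$, and $k_j\in K$. The point $p_0$ is steep, since $\|h_0\|/\|k_0\|<5\alpha/\beta\le1/(2\sigma)$.

Suppose that $p_j$ is steep and $p_{j+1}$ is not. With $t=t_{j+1}$,

$$\|k_j-k_{j+1}\|\le1.15\,t,\qquad\|h_j-h_{j+1}\|\ge(4.75-2.1)\,t/\varepsilon ,$$

so $(p_j,p_{j+1})$ is $\varepsilon$-flat. Lemma 5.2, with $q=0$ and $u=0$, joins these points by an arc in $G$. The first component of the arc stays in $B(\bar x,2\alpha)$. The second stays in $y+[k_j,k_{j+1}]\subset(y+K)\cap B(\bar y,\beta)$. So (6.1) holds along the arc, on which $\|h\|/\|k\|$ is continuous. This is a contradiction.

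All the points $p_j$ are therefore steep. Then $\|p_j-p\|=O(\|k_j\|)\to0$, while $\langle v,h_j\rangle+\langle a,k_j\rangle\ge\frac25\|k_j\|$. This is impossible for a proximal normal. $\square$

**Remark 6.2.** A multimapping with closed convex graph is affinely stable. If $\bar y$ lies in the core of its range, Baire's theorem gives the hypothesis of Theorem 6.1. We thus recover the theorem of Robinson [27] and Ursescu [29] in Hilbert spaces. Affine stability cannot be replaced by prox-regularity of the graph and of all the fibers, as $F(x)=\{x^3\}$ shows.

When curved perturbations are allowed, no openness assumption is needed at nonisolated solutions.

**Theorem 6.3.** *Let $G$ be closed near $\bar p$.*

(a) *If $F$ is stably prox-regular at $\bar p$, then either $F$ is metrically regular at $\bar p$, or there is $\mu>0$ such that $d(\bar y,F(x))\ge\mu\|x-\bar x\|^2$ for all $x$ near $\bar x$.*

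(b) *Suppose that $F$ is metrically regular at $\bar p$ and that, for some $\varepsilon,c>0$,*

$$\langle\nu,p'-p\rangle\le c\|\nu\|\|x'-x\|^2\quad\text{for all }\varepsilon\text{-flat }(p,p')\text{ and all }\nu\in N(G;p). \tag{6.2}$$

*Then $F$ is stably prox-regular at $\bar p$. If $\bar x$ is not isolated in $F^{-1}(\bar y)$, these two conditions are also necessary.*

*Proof.* (a) Take $\varepsilon,c,\mu$ from (5.3), and suppose that the growth estimate fails for this $\mu$. Then there is $p'\in G$ such that $(\bar p,p')$ is $\varepsilon$-flat and $\|y'-\bar y\|<\mu\|x'-\bar x\|^2$. For $p\in G$ near $\bar p$, the pair $(p,p')$ is still $\varepsilon$-flat, and (5.3) gives

$$\big(\mu\|h\|^2-\|k\|\big)\|a\|\le\big(\|h\|+c\|h\|^2\big)\|v\|\qquad\text{for all }(v,a)\in N(G;p).$$

The coefficient on the left has a positive limit as $p\to\bar p$, so Proposition 3.2 applies.

(b) Near $\bar p$ we have $\|a\|\le\gamma\|v\|$, and hence

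$$c\|(v,a)\|\le\big(c(1+\gamma)+\gamma\big)\|v\|-\|a\| .$$

So (6.2) implies (5.3) after reducing $\varepsilon$. Conversely, (5.3) implies (6.2), and the growth estimate in (a) would make $\bar x$ isolated. $\square$

**Example 6.4.** The restriction to flat pairs cannot be removed. Define $F:\mathbb R\rightrightarrows\mathbb R$ by $F^{-1}(y)=\,]-\infty,|y|]$. If $\operatorname{Lip}f<1$, the function $x-|f(x)|$ is increasing, so $S(f)$ is an interval. Thus $F$ is stably prox-regular at $(0,0)$, and $0$ is a nonisolated solution. Yet the graph has a reentrant corner there.

## 7. NECESSITY OF THE PROX-REGULARITY OF THE GRAPH

The phenomenon of Example 6.4 does not occur for continuous equations in finite dimensions. The second step of the proof passes from flat chords to all chords, in the spirit of the automatic convexity theorem of Kirchheim and Kristensen [15].

**Theorem 7.1.** *Let $g:\mathbb R^n\to\mathbb R^m$ be continuous, and let $\bar x$ be a nonisolated solution of $g(x)=\bar y$. Then $g$ is stably prox-regular at $\bar p$ if and only if it is metrically regular at $\bar p$ and its graph is prox-regular at $\bar p$. If $g$ is Lipschitz near $\bar x$, this holds if and only if $g$ is $C^{1,1}$ near $\bar x$ and $Dg(\bar x)$ is onto.*

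*Proof.* By Theorem 6.3, for the first assertion it only remains to deduce the prox-regularity of $G$ from stable prox-regularity. We know that $g$ is metrically regular at $\bar p$. For $y$ near $\bar y$, the fibers $S_y:=g^{-1}(y)$ are $r$-prox-regular relative to a fixed ball centered at $\bar x$.

*Step 1.* We claim that there is $\rho_0>0$ such that, for all $x$ near $\bar x$ and all $\rho\in\,]0,\rho_0[$, there are $x^+,x^-\in S_{g(x)}$ with

$$\|x^+-x\|=\rho,\qquad\|x^++x^--2x\|\le\frac{5\rho^2}{2r}. \tag{7.1}$$

Fix $x_1\in S_{\bar y}\setminus\{\bar x\}$ close to $\bar x$. By metric regularity, $d(x_1,S_{g(x)})\to0$ as $x\to\bar x$. Lemma 5.2(b) joins $x$ inside $S_{g(x)}$ to a point near $x_1$. This provides $x^+$ for every $\rho<\|x_1-\bar x\|/2$.

Put $u=x^+-x$. For $\rho_0$ small, Lemma 3.1 allows us to define

$$\Phi(\xi):=P_{S_{g(\xi)}}(\xi+u),\qquad\xi\in B[x,2\rho].$$

Since $\xi\in S_{g(\xi)}$, we have $\|\Phi(\xi)-\xi\|\le2\rho$. The mapping $\Phi$ is continuous. Indeed, if $\xi_j\to\xi$, metric regularity gives $d(\Phi(\xi),S_{g(\xi_j)})\to0$. So every cluster point of $(\Phi(\xi_j))$ is a nearest point of $\xi+u$ in $S_{g(\xi)}$, and hence equals $\Phi(\xi)$.

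Brouwer's theorem, applied to $\xi\mapsto x+\xi-\Phi(\xi)$, gives $x^-\in B[x,2\rho]$ with $\Phi(x^-)=x$. Then $g(x^-)=g(x)$, and $w:=x^++x^--2x\in N(S_{g(x)};x)$. By (3.1),

$$\|w\|^2=\langle w,x^+-x\rangle+\langle w,x^--x\rangle\le\frac{\|w\|}{2r}\,5\rho^2 ,$$

which proves (7.1).

*Step 2.* Fix $\varepsilon\le1/16$ for which (5.4) and (6.2) hold. Let $p\ne p'$ be points of $G$ close to $\bar p$, and let $\nu\in N(G;p)$ be a unit vector. Apply Step 1 with $\rho=4\|p'-p\|/\varepsilon$, and put $p^\pm=(x^\pm,y)$. Below, $C$ denotes constants independent of $p,p',\nu$.

The pair $(p,p^-)$ is flat, so (6.2) and (7.1) give $\langle\nu,p^+-p\rangle\ge-C\rho^2$. The pair $(p',p^+)$ is also flat. By (5.4), there is $p''\in G$ with second component $(y+y')/2$ and

$$\Big\|p''-\frac{p'+p^+}2\Big\|\le C\rho^2 .$$

The first component of $p''-p$ has norm at least $\rho/4$, and the second has norm at most $\varepsilon\rho/8$. So $(p,p'')$ is flat, and $\langle\nu,p''-p\rangle\le C\rho^2$. Therefore

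$$\langle\nu,p'-p\rangle\le2\langle\nu,p''-p\rangle-\langle\nu,p^+-p\rangle+C\rho^2\le C\|p'-p\|^2 ,$$

and $G$ is prox-regular at $\bar p$.

Finally, a topological submanifold of locally positive reach is a $C^{1,1}$ submanifold [18, Prop. 1.4]. If $g$ is Lipschitz, the tangent spaces of its graph contain no nonzero vertical vector, so $g$ is $C^{1,1}$. Conversely, $C^{1,1}$ mappings have prox-regular graphs. For them, metric regularity means that $Dg(\bar x)$ is onto. $\square$

For semialgebraic data, stability is automatic at almost every right-hand side. Estimate (7.2) below is the mechanism behind Mostowski's Lipschitz stratifications [20].

**Theorem 7.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed semialgebraic graph. There is a semialgebraic set $Z\subset\mathbb R^m$ with $\dim Z<m$ such that, for all $\bar p=(\bar x,\bar y)\in G$ with $\bar y\notin Z$, the following are equivalent:*

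(a) *$F^{-1}(\bar y)$ is prox-regular at $\bar x$;*

(b) *$F$ is stably prox-regular at $\bar p$;*

(c) *$F$ is metrically regular at $\bar p$ and $G$ is prox-regular at $\bar p$.*

*Proof.* We always have (c)$\Rightarrow$(b)$\Rightarrow$(a). Say that a property holds for *generic* $y$ if it holds outside a semialgebraic set of dimension less than $m$. We use three known facts.

1. For generic $y$, $F$ is metrically regular at every $(x,y)\in G$ [13].
2. If $A\subset\mathbb R^m\times\mathbb R^d$ is semialgebraic, its fibers satisfy $(\operatorname{cl}A)_y=\operatorname{cl}(A_y)$ for generic $y$. This follows from Hardt's triviality theorem [5].
3. Let $\psi$ be a bounded semialgebraic mapping on $]0,1[\,\times W$, with $W$ open and nonempty. After shrinking $W$, there is an integer $N\ge1$ such that $\psi(\tau^N,\eta)$, considered for small $\tau>0$, extends analytically across $\tau=0$. This is Puiseux's theorem with parameters [22].

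Let $A$ be the set of $(y,x,x',t)$ such that $t>0$, $x,x'\in F^{-1}(y)$, and $t\langle w,x'-x\rangle>\|x'-x\|^2$ for some unit $w\in N(F^{-1}(y);x)$. Condition (a) means that $(\bar x,\bar x,0)\notin\operatorname{cl}(A_{\bar y})$. By Fact 2, for generic $\bar y$ it implies:

(a′) the sets $F^{-1}(y)$, for $y$ near $\bar y$, are prox-regular with a common constant relative to a common neighborhood of $\bar x$.

Consider the semialgebraic set of those $\bar y$ for which, at some $\bar x\in F^{-1}(\bar y)$, (a′) holds but $G$ is not prox-regular. By Fact 1, it remains to show that this set has empty interior.

Suppose that it contains an open ball $W$. By semialgebraic choice, we can select such a point $\bar p(\eta)=(\bar x(\eta),\eta)$ for each $\eta\in W$. We can also select semialgebraically points $p(t,\eta),p'(t,\eta)\in G\cap B(\bar p(\eta),t)$ for which some unit $\nu\in N(G;p)$ satisfies

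$$t\langle\nu,p'-p\rangle>\|p'-p\|^2 .$$

By Fact 3, we may assume that $p$ and $p'$ are analytic in $(\tau,\eta)$ up to $\tau=0$, where $t=\tau^N$.

At $\tau=0$ the second components of $p$ and $p'$ equal $\eta$. By the inverse function theorem, there are analytic mappings $\sigma,\sigma'$ near some $(0,\eta_0)$ with

$$p=(\sigma(\tau,y),y),\qquad p'=(\sigma'(\tau,y'),y'),$$

and such that $\sigma(\tau,\cdot)$ and $\sigma'(\tau,\cdot)$ are local selections of $F^{-1}$ for $\tau>0$. Either $\sigma'=\sigma$, or $\sigma'-\sigma=\tau^j\chi$ with $\chi$ analytic and $\chi(0,\cdot)\not\equiv0$. In the second case, move $\eta_0$ so that $\chi(0,\eta_0)\ne0$. In both cases,

$$\|D_y(\sigma'-\sigma)\|\le C\|\sigma'-\sigma\|\qquad\text{near }(0,\eta_0). \tag{7.2}$$

Fix $\eta=\eta_0$, let $\tau\downarrow0$, and put $d:=\sigma'(\tau,y)-\sigma(\tau,y)$. By Taylor's formula and (7.2),

$$h=d+D_y\sigma(\tau,y)k+O(\|k\|^2+\|d\|\|k\|),\qquad\|d\|\le\|h\|+C\|k\|.$$

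The normal $\nu=(v,a)$ is orthogonal to the graph of $\sigma(\tau,\cdot)$, which lies in $G$. Hence $\langle v,D_y\sigma(\tau,y)k\rangle+\langle a,k\rangle=0$. Moreover $v\in N(F^{-1}(y);x)$, so (a′) gives $\langle v,d\rangle\le C\|d\|^2$. It follows that $\langle\nu,p'-p\rangle\le C\|p'-p\|^2$ with $C$ independent of $\tau$. For small $t$ this contradicts the choice of $p,p',\nu$. $\square$

## 8. GENERALIZED EQUATIONS INVOLVING SUBDIFFERENTIALS

The absence of $\varepsilon$-flat pairs for some $\varepsilon$ means that, for some $\kappa\ge0$,

$$\|x'-x\|\le\kappa\|y'-y\|\qquad\text{for all }p,p'\in G\text{ near }\bar p. \tag{8.1}$$

By Theorem 5.3, this implies stable prox-regularity. Recall that $F$ is *strongly metrically regular* at $\bar p$ if $F^{-1}$ has a single-valued Lipschitz localization, defined on a neighborhood of $\bar y$, with value $\bar x$ at $\bar y$. This amounts to (8.1) together with solvability near $\bar x$ for all $y$ near $\bar y$.

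**Proposition 8.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$. Assume that, near $\bar p$, the graph $G$ is closed and has zero $(m+1)$-dimensional Hausdorff measure. Then $F$ is stably prox-regular at $\bar p$ if and only if (8.1) holds.*

*Proof.* Suppose that $F$ is stably prox-regular and has an $\varepsilon$-flat pair with $\varepsilon$ small. Apply Lemma 5.2 with $u=0$, $q=\delta/4$ and all $b\in\mathbb B$. The Lipschitz mapping $(\xi,\eta)\mapsto(s(\xi),\eta)$ sends the part of $G$ near $\bar p$ onto a set containing

$$\Big\{\Big(s,\ y+\frac s{\|h\|}k+q\,s(\|h\|-s)b\Big):\ 0<s<\|h\|,\ b\in\mathbb B\Big\}.$$

This set has nonempty interior in $\mathbb R^{m+1}$, a contradiction. $\square$

Let $\partial\varphi$ denote the limiting subdifferential of a proper lower semicontinuous function $\varphi$. If $\varphi$ is semialgebraic on $\mathbb R^n$, then $\operatorname{gph}\partial\varphi$ has dimension at most $n$ [11]. So Proposition 8.1 applies to $f_0+\partial\varphi$ for any locally Lipschitz $f_0$, wherever the graph is locally closed.

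Now let $\varphi$, defined on a Hilbert space, be prox-regular and subdifferentially continuous at $\bar x$ for $\bar y\in\partial\varphi(\bar x)$, in the sense of [24]. Then there are $\tau>0$ and a $C^{1,1}$ function $E$ near $\bar z:=\bar x+\tau\bar y$, namely a local Moreau envelope of $\varphi$, such that for $(x,y)$ near $(\bar x,\bar y)$

$$y\in\partial\varphi(x)\iff y=\nabla E(x+\tau y). \tag{8.2}$$

See [24] for $\mathbb R^n$ and [4] for Hilbert spaces. The relation between metric regularity and strong metric regularity for such subdifferentials is studied in [21].

**Theorem 8.2.** *Assume one of the following.*

(a) *$F=f_0+\partial\varphi$ on $\mathbb R^n$, where $f_0$ is locally Lipschitz and $\varphi$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar y-f_0(\bar x)$.*

(b) *$F=\partial\varphi$ on a Hilbert space, where $\varphi$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar y$.*

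*Then $F$ is stably prox-regular at $\bar p$ if and only if it is strongly metrically regular at $\bar p$.*

*Proof.* By (8.2), $G$ is closed near $\bar p$. Strong metric regularity implies (8.1), and hence stable prox-regularity. We prove the converse.

(a) By (8.2), near $\bar p$ the graph $G$ is the image of an open subset of $\mathbb R^n$ under the Lipschitz homeomorphism

$$z\mapsto\big(x(z),\ f_0(x(z))+\nabla E(z)\big),\qquad x(z):=z-\tau\nabla E(z).$$

Proposition 8.1 gives (8.1). The second component of this parametrization is therefore injective, and it is open by invariance of domain. This gives local solvability.

(b) *Step 1: there are no flat pairs.* Along a Lipschitz arc $(x(t),y(t))$ in $G$ near $\bar p$, (8.2) gives

$$\frac{d}{dt}\Big(E(x+\tau y)-\frac\tau2\|y\|^2\Big)=\langle y,\dot x\rangle\qquad\text{a.e.}$$

So $\int\langle y,\dot x\rangle\,dt$ depends only on the endpoints of the arc.

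Suppose that $(p,p')$ is $\varepsilon$-flat with $\varepsilon$ small. The self-adjoint operator

$$\Lambda\xi:=\frac{\langle e,\xi\rangle k+\langle k,\xi\rangle e-\langle k,e\rangle\langle e,\xi\rangle e}{\|h\|}$$

satisfies $\Lambda h=k$ and $\|\Lambda\|\le3\varepsilon$. For $q\in\{0,\delta/4\}$ put

$$f_q(\xi):=y+\Lambda(\xi-x)+q\,s(\|h\|-s)e .$$

The estimates of Lemma 5.2(a) show that $f_q$ is $\delta$-admissible, and its graph contains $p,p'$. Lemma 5.2(b) gives a Lipschitz arc $(\zeta,f_q\circ\zeta)$ from $p$ to $p'$ in $G$, which stays near $\bar p$. Since $f_q$ is a gradient,

$$\int_0^1\langle f_q(\zeta),\dot\zeta\rangle\,dt=\langle y,h\rangle+\frac12\langle k,h\rangle+\frac q6\|h\|^3 .$$

This depends on $q$, a contradiction. Hence (8.1) holds.

*Step 2: solvability.* With $\kappa':=\kappa+\tau$, (8.1) and (8.2) give $\|z-z'\|\le\kappa'\|\nabla E(z)-\nabla E(z')\|$ near $\bar z$. Fix a unit vector $a$. For small $t>0$, the function

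$$\psi_t(z):=\frac{E(z+ta)-E(z)}t$$

thus satisfies $\|\nabla\psi_t\|\ge1/\kappa'$ on a fixed neighborhood of $\bar z$. By Ekeland's principle,

$$\inf_{B[z,\rho]}\psi_t\le\psi_t(z)-\rho/\kappa'$$

for every ball $B[z,\rho]$ in that neighborhood. As $t\downarrow0$, $\psi_t$ converges uniformly to $\psi:=\langle a,\nabla E(\cdot)\rangle$, so $\psi$ satisfies the same inequality.

If $(v,-a)$ is a proximal normal to $\operatorname{gph}\nabla E$ at $(z,\nabla E(z))$, then

$$\psi(z')\ge\psi(z)+\langle v,z'-z\rangle-O(\|z'-z\|^2).$$

It follows that $\|v\|\ge1/\kappa'$. By Proposition 3.2, $\nabla E$ is metrically regular at $(\bar z,\bar y)$. Every $y$ near $\bar y$ is therefore of the form $\nabla E(z)$ with $z$ near $\bar z$, and then $y\in\partial\varphi(z-\tau y)$. $\square$

**Remark 8.3.** A general term $f_0$ cannot be added in (b). With $\varphi=0$, the backward shift on $\ell^2$ is stably prox-regular by Theorem 6.3(b), but it is not injective. Nor does the rigidity extend to Clarke subdifferentials of arbitrary Lipschitz functions. These can be identically equal to $\mathbb B$ [6], and then every point solves the equation for small $f$.

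## 9. CONCLUDING REMARKS

Stable prox-regularity of a generalized equation with closed graph is decided by the almost horizontal chords of the graph, through inequality (5.3). This settles, for the stable local problem, the role of the two main hypotheses of [2]. Metric regularity is unavoidable except at isolated solutions with quadratic growth. Graph prox-regularity is needed only along flat pairs in general, and in full in the situations of Section 7.

Two limits should be kept in mind. Outside the generic semialgebraic case, we do not characterize the prox-regularity of one unperturbed solution set. Also, Theorem 7.1 relies on Brouwer's theorem, and we do not know whether it holds in infinite dimensions.
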